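# One integration by parts shows that hard labels mislead rotation invariant algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

In logistic regression with Gaussian inputs, a rotation-invariant learner cannot profit from a sparse target. Ghosh, Yu, Warmuth and Bartlett (2026) quantify this for sampled hard labels. Their main theorem states that, for $n\gtrsim d+\log(1/\delta)$, the posterior under a uniform prior on the sphere has mean excess risk $\Omega\big(\frac{d-1}{n}\big)$ with probability $1-\delta$. We give a short proof with explicit constants that is valid for every sample size. A single integration by parts on the sphere bounds the posterior variance from below, whatever the labels are. The same variance bound yields expected excess risk $\Omega\big(\frac{d-1}{n+d}\big)$ for every rotation-invariant algorithm, including randomized algorithms with nonlinear predictions.

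## 1 Introduction

Many learning algorithms treat all orthonormal coordinate systems alike. Gradient descent on a linear neuron, started at zero, is the standard example. When the inputs are isotropic Gaussian, such an algorithm performs equally well on all targets of a given norm, so a sparse target is as hard for it as a dense one.

Ghosh et al. (2026) study this effect when labels $y\in\{-1,+1\}$ are sampled according to

$$
\mathbb P(y=1\mid x)=\sigma(\langle x,w^\star\rangle),\qquad x\sim\mathcal N(0,I_d),\qquad \|w^\star\|=1, \tag{1}
$$

where $\sigma(t)=1/(1+e^{-t})$. Their lower bound concerns the posterior obtained from a uniform prior on the unit sphere. To analyze it, they pass to a tangent chart at $w^\star$ and compute its Jacobian. They then use self-concordance and Hessian concentration to obtain local log-concavity, estimate the posterior mass near $w^\star$, and apply a Cramér–Rao inequality to the truncated posterior.

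We keep their guiding idea, that a likelihood of bounded curvature leaves the posterior spread out, and show that it needs no localization. Our proof rests on two global inequalities. (a) The excess risk of any predictor is at least a constant times a squared distance to the target. (b) For any dataset with design matrix $X$, the posterior variance is at least

$$
\frac{d-1}{d-1+n+\|X\|^2/4}.
$$

The only concentration result we use is the textbook bound on the norm of a Gaussian matrix. The upper bound of Ghosh et al. for the spindly network is a separate result, which we do not revisit.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\mu$ for the uniform probability measure on the unit sphere $\mathbb S^{d-1}$. The relative entropy of Bernoulli$(a)$ with respect to Bernoulli$(b)$ is $\mathrm{kl}(a,b)$. Throughout, $n\ge1$ and $d\ge2$; for $d=1$ the bounds are trivial.

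## 2 Preliminaries

*Data model:* For a unit vector $w$, let $P_w$ be the law of a dataset $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$ of independent examples from (1) with target $w$. The design matrix $X\in\mathbb R^{n\times d}$ has rows $x_i^\top$. The true target $w^\star$ may be any unit vector, sparse or not.

*Excess risk:* Let $\ell(t)=\log(1+e^{-t})$, and let $\mathcal L(v)=\mathbb E\,\ell(y\langle x,v\rangle)$ be the population risk under (1). A predictor is a measurable map $p:\mathbb R^d\to[0,1]$ giving the probability of the label $+1$. A real-valued score $s$ corresponds to $p=\sigma\circ s$, and a weight vector $v$ to $p_v(x)=\sigma(\langle x,v\rangle)$. The excess logistic risk of $p$ under target $w$ is

$$
\mathcal E_w(p)=\mathbb E_x\,\mathrm{kl}\big(p_w(x),p(x)\big).
$$

In particular, $\mathcal E_{w^\star}(p_v)=\mathcal L(v)-\mathcal L(w^\star)$.

*Spherical posterior:* Suppose that $w\sim\mu$ and then $\mathcal D\sim P_w$. Denote the marginal law of $\mathcal D$ by $\bar P$. Since $e^{-\ell(t)}=\sigma(t)$, the conditional law of $w$ given $\mathcal D$ is

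$$
\Pi(dw\mid\mathcal D)\propto e^{-F(w)}\,\mu(dw),\qquad F(w)=\sum_{i=1}^n\ell(y_i\langle x_i,w\rangle).
$$

We write $\mathbb E_\Pi$ for the expectation over $w\sim\Pi(\cdot\mid\mathcal D)$ with $\mathcal D$ fixed. The posterior mean is $m=\mathbb E_\Pi w$, and the posterior variance is

$$
V(\mathcal D):=\mathbb E_\Pi\|w-m\|^2=1-\|m\|^2=\min_{a\in\mathbb R^d}\mathbb E_\Pi\|w-a\|^2. \tag{2}
$$

*Norm of the design:* Under every $P_w$, and hence under $\bar P$, the entries of $X$ are independent standard Gaussians. Therefore $\mathbb P(\|X\|>\sqrt n+\sqrt d+t)\le e^{-t^2/2}$ for all $t\ge0$ (Davidson and Szarek, 2001, Theorem II.13). By Cauchy–Schwarz, $(\sqrt n+\sqrt d+\sqrt{2u})^2\le4(n+d+u)$, so

$$
\mathbb P\big(\|X\|^2/4>n+d+u\big)\le e^{-u}\qquad\text{for all }u\ge0. \tag{3}
$$

## 3 The Lower Bound

An algorithm maps a dataset $\mathcal D$ to a predictor $\hat p_{\mathcal D}$, possibly using an independent random seed. Its prediction is assumed jointly measurable in the data, the seed and the test input. Expectations involving $\hat p_{\mathcal D}$ include the seed. For an orthogonal matrix $U$, put $U\mathcal D=\{(Ux_i,y_i)\}_{i=1}^n$.

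**Definition 3.1.** An algorithm is *rotation invariant* if $\hat p_{U\mathcal D}(Ux)=\hat p_{\mathcal D}(x)$ for all $\mathcal D$, $x$ and orthogonal $U$. For a randomized algorithm, only equality in distribution is required.

### 3.1 Reduction to Estimating a Uniformly Random Target

The first lemma is the symmetrization argument of Warmuth et al. (2024). An invariant algorithm has the same risk at every unit target, so the target may as well be drawn from $\mu$.

**Lemma 3.2.** *Every rotation-invariant algorithm satisfies*

$$
\mathbb E_{\mathcal D\sim P_{w^\star}}\,\mathcal E_{w^\star}(\hat p_{\mathcal D})=\mathbb E_{\mathcal D\sim\bar P}\,\mathbb E_\Pi\,\mathcal E_w(\hat p_{\mathcal D}).
$$

The second lemma extracts an estimate of the target from an arbitrary predictor.

**Lemma 3.3.** *For every predictor $p$ there is a vector $a(p)\in\mathbb R^d$ such that*

$$
\mathcal E_w(p)\ge\tfrac1{15}\,\|a(p)-w\|^2\qquad\text{for all }w\in\mathbb S^{d-1}.
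$$

*Moreover, $a(p_v)=v$ for every unit vector $v$.*

Both lemmas are proved in Appendix A.

### 3.2 Variance and Excess Risk of the Spherical Posterior

It remains to show that the posterior cannot cluster around any one vector. This is a deterministic fact.

**Lemma 3.4.** *For all inputs $x_1,\dots,x_n\in\mathbb R^d$ and all labels $y_1,\dots,y_n\in\{-1,+1\}$,*

$$
V(\mathcal D)\ge\frac{d-1}{d-1+n+\|X\|^2/4}.
$$

The proof, in Appendix B, uses integration by parts to express $m$ through $\nabla F$, and then takes the inner product with $m$. The term $\|X\|^2/4$ comes from the curvature of the loss, and the term $n$ from the curvature of the sphere.

**Theorem 3.5.** *Let $w^\star\in\mathbb S^{d-1}$ and $\mathcal D\sim P_{w^\star}$.*

*(i) For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathbb E_{w\sim\Pi(\cdot\mid\mathcal D)}\big[\mathcal L(w)-\mathcal L(w^\star)\big]\ge\frac{d-1}{30\,\big(n+d+\log(1/\delta)\big)}.
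$$

*(ii) Every rotation-invariant algorithm satisfies*

$$
\mathbb E\,\mathcal E_{w^\star}(\hat p_{\mathcal D})\ge\frac{d-1}{30\,(n+d)}.
$$

*In particular, both bounds are at least $\frac{d-1}{60\,n}$ when $n\ge d+\log(1/\delta)$.*

*Proof.*

1. *Posterior excess risk.* By Lemma 3.3 and (2),
$$
\mathbb E_\Pi\big[\mathcal L(w)-\mathcal L(w^\star)\big]\ge\tfrac1{15}\,\mathbb E_\Pi\|w-w^\star\|^2\ge\tfrac1{15}V(\mathcal D).
$$
By (3), with probability at least $1-\delta$ the denominator in Lemma 3.4 is at most $2(n+d+\log(1/\delta))$. This proves (i).

2. *Excess risk of an algorithm.* Once the data and the seed are fixed, $a(\hat p_{\mathcal D})$ is a fixed vector. Lemmas 3.2 and 3.3 and (2) therefore give
$$
\mathbb E\,\mathcal E_{w^\star}(\hat p_{\mathcal D})\ge\tfrac1{15}\,\mathbb E_{\bar P}\,\mathbb E_\Pi\|a(\hat p_{\mathcal D})-w\|^2\ge\tfrac1{15}\,\mathbb E_{\bar P}V(\mathcal D).
$$
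Integrating (3) gives $\mathbb E\|X\|^2/4\le n+d+1$, so the denominator in Lemma 3.4 has mean at most $2(n+d)$. By Jensen's inequality, $\mathbb E_{\bar P}V(\mathcal D)\ge\frac{d-1}{2(n+d)}$. This proves (ii). ∎

**Comparison with the original statement:** Part (i) is the main theorem of Ghosh et al. (2026, Section 3.2), with an explicit constant and no condition on $n$. Part (ii) is the conclusion they draw from it. Step 2 uses invariance only through Lemma 3.2, so it also bounds their Bayes risk gap, which is the minimum of the right-hand side of that lemma over all algorithms.

They pass from (i) to (ii) by identifying this gap with the mean excess risk of a posterior draw. The Bayes rule, however, predicts with the mixture $\mathbb E_\Pi\,p_w$, and by convexity its risk is smaller than that of a draw. For this reason we derive (ii) directly from the variance, which bounds the mean squared distance to every center $a$ and not only to $w^\star$.

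## 4 Related Works

*Lower bounds under rotation invariance:* Ng (2004) and Warmuth and Vishwanathan (2005) showed that invariant learners are slow on sparse targets when there are fewer examples than dimensions. Warmuth et al. (2024) treated noisy linear regression with $n\ge d$, and Lemma 3.2 is the argument behind their Theorem 1. The closest work is Ghosh et al. (2026), to whom the theorem proved here is due.

*Estimation in logistic models:* Chen et al. (2016) and Lee and Courtade (2020) give Bayes and minimax lower bounds for generalized linear models. Hsu and Mazumdar (2024) use a form of Fano's inequality to bound the error of estimating a unit target under Gaussian design. Together with Lemmas 3.2 and 3.3, their bound gives another route to the rate in part (ii) for $d\ge4$. These results average over the data, so they do not give part (i). The vector $a(p)$ relies on the classical fact that, for Gaussian inputs, $\mathbb E[x\,f(\langle x,w\rangle)]$ is proportional to $w$ (Brillinger, 1982).

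*Variance bounds by integration by parts:* For a density proportional to $e^{-F}$ on $\mathbb R^d$ with $\nabla^2F\preceq\beta I$, the Cramér–Rao inequality gives total variance at least $d/\beta$; see Chewi and Pooladian (2022, Appendix A). Lemma 3.4 adapts to the sphere a folklore proof of this bound, which starts from $d=\mathbb E\langle\nabla F(w)-\nabla F(m),w-m\rangle$. The van Trees inequality (Gill and Levit, 1995; Jupp, 2010) is a data-averaged relative. Identity (4) below and the variance $1-\|m\|^2$ are standard in work on uncertainty principles on spheres (Goh and Goodman, 2004; Dang and Mai, 2022). Our observation is that, for the logistic loss, the extra term created by the sphere is at most $nV(\mathcal D)$ for all labels. This removes the need to localize.

## 5 Conclusion

The $\Omega\big(\frac{d-1}{n}\big)$ barrier for rotation-invariant algorithms follows from a bound on the posterior variance that holds for each dataset separately. That bound uses just two properties of the loss: $\ell''\le1/4$ and $-t\,\ell'(t)\le1$. The Gaussian design enters only through (3) and the two reductions of Section 3.1. Lemma 3.4 thus applies unchanged to anisotropic inputs, where Ghosh et al. leave the lower bound open, but the reductions would have to be replaced.

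## A Proofs of the Reductions

**Proof of Lemma 3.2.** Let $R(w)=\mathbb E_{\mathcal D\sim P_w}\mathcal E_w(\hat p_{\mathcal D})$, and let $U$ be orthogonal. If $\mathcal D\sim P_w$ and $x$ is an independent standard Gaussian vector, then $U\mathcal D\sim P_{Uw}$ and $Ux$ is again an independent standard Gaussian vector. By invariance,

$$
R(Uw)=\mathbb E\,\mathrm{kl}\big(p_{Uw}(Ux),\hat p_{U\mathcal D}(Ux)\big)=\mathbb E\,\mathrm{kl}\big(p_w(x),\hat p_{\mathcal D}(x)\big)=R(w).
$$

Hence $R(w^\star)=\int R\,d\mu$. This integral is the expectation of the nonnegative variable $\mathcal E_w(\hat p_{\mathcal D})$ when $w\sim\mu$ and $\mathcal D\sim P_w$. Conditioning on $\mathcal D$ gives the claim. ∎

**Proof of Lemma 3.3.** Let $g\sim\mathcal N(0,1)$ and $\kappa=\mathbb E[g\,\sigma(g)]=\mathbb E\,\sigma'(g)$. Since $\sigma'(t)=\frac14\big(1-\tanh^2\frac t2\big)\ge\frac14-\frac{t^2}{16}$, we have $\kappa\ge\frac3{16}$, and so $2\kappa^2\ge\frac1{15}$. Define

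$$
a(p)=\kappa^{-1}\,\mathbb E_x[x\,p(x)].
$$

For a unit vector $v$, the component of $x$ orthogonal to $v$ is centered and independent of $\langle x,v\rangle$. Thus $\mathbb E_x[x\,p_v(x)]=\kappa v$, that is, $a(p_v)=v$.

Now apply Pinsker's inequality $\mathrm{kl}(s,t)\ge2(s-t)^2$, and then Bessel's inequality for the coordinates of $x$, which are orthonormal in $L^2$:

$$
\mathcal E_w(p)\ge2\,\mathbb E_x\big(p(x)-p_w(x)\big)^2\ge2\,\big\|\mathbb E_x\big[x\,(p(x)-p_w(x))\big]\big\|^2=2\kappa^2\|a(p)-w\|^2.\qquad∎
$$

## B Proof of the Variance Bound

**Proof of Lemma 3.4.**

*1) Integration by parts.* Every smooth $h:\mathbb R^d\to\mathbb R$ satisfies

$$
\int\big(\nabla h-\langle w,\nabla h\rangle\,w\big)\,d\mu=(d-1)\int w\,h\,d\mu. \tag{4}
$$

Indeed, $\mu$ is invariant under rotations of the $(j,k)$ coordinate plane. Differentiating in the angle gives $\int(w_k\partial_j-w_j\partial_k)f\,d\mu=0$ for smooth $f$. Taking $f=w_kh$, summing over $k\ne j$ and using $\|w\|=1$ gives the $j$th coordinate of (4).

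Apply (4) to $h=e^{-F}$ and divide by $\int e^{-F}d\mu$:

$$
(d-1)\,m=\mathbb E_\Pi\big[\langle w,\nabla F(w)\rangle\,w-\nabla F(w)\big].
$$

Take the inner product with $m$, and add and subtract $\mathbb E_\Pi\langle w,\nabla F(w)\rangle$. With $V=V(\mathcal D)=1-\|m\|^2$, this gives

$$
(d-1)(1-V)=\underbrace{\mathbb E_\Pi\langle\nabla F(w),\,w-m\rangle}_{\mathrm A}+\underbrace{\mathbb E_\Pi\big[-\langle w,\nabla F(w)\rangle\,\big(1-\langle w,m\rangle\big)\big]}_{\mathrm B}. \tag{5}
$$

*2) The term A.* Since $\ell''\le\frac14$, we have $\nabla^2F\preceq\frac14X^\top X$ on all of $\mathbb R^d$. Because $\mathbb E_\Pi(w-m)=0$,

$$
\mathrm A=\mathbb E_\Pi\langle\nabla F(w)-\nabla F(m),\,w-m\rangle\le\tfrac14\|X\|^2\,V.
$$

*3) The term B.* With $t_i=y_i\langle x_i,w\rangle$,

$$
-\langle w,\nabla F(w)\rangle=\sum_{i=1}^n\frac{t_i}{1+e^{t_i}}\le n.
$$

The factor $1-\langle w,m\rangle$ is nonnegative on the sphere, and its posterior mean is $1-\|m\|^2=V$. Hence $\mathrm B\le nV$.

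Substituting both bounds into (5) gives $(d-1)(1-V)\le\big(n+\|X\|^2/4\big)V$, which rearranges to the claim. ∎
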